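\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\BM}{\mathcal{BM}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\pV}{p_{\rm V}}
\newcommand{\pB}{p_{\rm B}}
\newcommand{\pN}{p_{\rm NI}}

\title{Exactness of Penalty-based Methods for\\ Bilevel Reinforcement Learning}
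\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty methods for bilevel reinforcement learning replace the lower-level problem by a value, Bellman or Nikaido--Isoda penalty. Their known guarantees need a penalty constant that diverges as the target error shrinks. We ask when these penalties are \emph{exact}, so that a finite constant recovers the bilevel problem with no error, and we answer this for unregularized lower levels. If the leader can adjust every reward entry at a smooth cost, an explicit constant makes every local minimizer exactly feasible, also for zero-sum Markov games. A finite procedure then rounds any point to a feasible one without increasing the penalized objective. If the leader is restricted, a Stackelberg Markov game can need a doubly exponential constant even for constant error. Such instances are exceptional: for tame parameterizations, all three penalties are exact at almost every reward. For one follower and a leader who maximizes a return, a random perturbation of the rewards makes a polynomial constant exact with high probability, for every continuous parameterization. We also characterize the objectives that admit such a parameterization-free bound.
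\end{abstract}

\section{Introduction}

In bilevel optimization a leader chooses a parameter, a follower solves a problem that depends on it, and the leader is judged by the outcome. In bilevel reinforcement learning (RL) the follower's problem is a Markov decision process (MDP), or a Markov game when there are two followers. This model covers reward shaping, RL from human feedback (RLHF), Stackelberg Markov games and incentive design.

\citet{shen2024} made the model accessible to first-order methods. They add to the leader's loss $f$ a multiple $\lambda p$ of a function that vanishes exactly when the lower level is solved. They propose three such functions: the \emph{value penalty}, the \emph{Bellman penalty} and, for zero-sum games, the \emph{Nikaido--Isoda (NI) penalty}. They prove that minimizers of $f+\lambda p$ solve a relaxed problem in which $p\le\delta$ is allowed. For this, $\lambda$ is of order $\delta^{-1}$, or $(\tau\delta)^{-1/2}$ for the Bellman penalty with regularization strength $\tau$.

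This leaves two difficulties. First, step sizes shrink as $\lambda$ grows, so accuracy is paid for in conditioning. Second, an unregularized follower reacts discontinuously, so the relaxed problem may have a very different value from the true one. Yet the tabular simulations of \citet{shen2024} use $\lambda=2$, $7$ and $4$, and the reported lower-level gaps decay to about zero. This suggests the following question.
\begin{center}
\large\textsf{When does a finite penalty constant solve bilevel RL exactly,\\ and how large must it be?}
\end{center}
With entropy regularization the answer is essentially never (Remark~\ref{rem:reg}). Without regularization, the usual route to exactness is an error bound that controls the distance to the set of optimal policies by a multiple of $p$. No such bound holds uniformly, because its constant blows up near ties between actions, and an optimizing leader often drives the follower to a tie. We prove exactness by another route, which varies the reward together with the policy.

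\subsection{Our contributions}

Our starting point is a landscape property shared by the three penalties (Lemma~\ref{lem:landscape}). At every infeasible pair of reward and policy, however small the violation, the penalty has either a descent direction or a direction of negative curvature whose strength is bounded below. For a leader who can adjust all rewards, this gives an explicit constant above which every local minimizer is feasible (Theorem~\ref{thm:local}). We also give a finite rounding algorithm with the same constant (Theorem~\ref{thm:round}).

We then turn to leaders who act through a restricted parameterization. The worst case is doubly exponential (Theorem~\ref{thm:worst}), but exactness holds at almost every reward (Theorem~\ref{thm:generic}). For one follower and randomly perturbed rewards, we bound the tail of the exactness threshold by a quantity that involves neither the dimension nor the smoothness of the parameterization (Theorem~\ref{thm:smoothed}). For the value penalty the bound is sharp up to a factor of $10$. A bound of this kind exists if and only if the leader never gains from making the follower randomize (Theorem~\ref{thm:dichotomy}). None of the results assumes an action gap, a unique lower-level solution or a Polyak--\L{}ojasiewicz (PL) condition. Table~\ref{tab:summary} gives a summary.

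\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Setting & Penalties & Constant $\lambda$ & Conclusion\\
\midrule
\citet{shen2024} & general & all three & $\delta^{-1}$ or $(\tau\delta)^{-1/2}$ & $p\le\delta$\\
Theorems \ref{thm:local}, \ref{thm:round} & free rewards & all three & $>(7G+16BL)/\mu$ & exact, also locally\\
Theorem \ref{thm:worst} & worst case & all three & $<2^{2^d-1}$ & error $>1/16$\\
Theorem \ref{thm:generic} & tame, a.e.\ reward & all three & finite & exact\\
Theorem \ref{thm:smoothed} & random rewards & value$^\dagger$ & $>C\phi|\Sc|^2|\Ac|/\varepsilon$ & exact w.p.\ $1-\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Summary of results. $G$ and $L$ bound the derivatives of $f$, $C$ is its range, $B$ bounds the rewards, $\phi$ bounds the noise density, and $\mu=(1-\gamma)\min_s\rho(s)$. The third row has $d+2$ states. $\dagger$: for uniform $\rho$ and $f$ concave in the occupancy measure; the Bellman penalty needs at most a further factor $1/\mu$.}
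\label{tab:summary}
\end{table}

\subsection{Related works}

\textbf{Bilevel RL.} The penalties of \citet{shen2024} build on penalty methods for static problems \citep{shen2023,kwon2023}. Later work obtains stationarity and sample complexity guarantees for regularized lower levels, with one follower \citep{thoma2024,yang2025,gaur2026} or with a zero-sum game \citep{zheng2026}. The closest treatment of the unregularized problem is by \citet{zeng2026}. They break ties by entropy, work under a PL-type condition, and send the regularization to zero and the penalty constant to infinity. We know of no earlier exactness result for the three penalties in this setting. We do not study sample complexity.

\smallskip\noindent
\textbf{Exact penalization.} The duality gap is an exact penalty for fully linear bilevel programs \citep{anandalingam1990}. In general, local exactness of the value penalty is the partial calmness of \citet{ye1995}. It is restrictive \citep{henrion2011} and can fail even when the lower level is linear in the follower's variable \citep{mehlitz2021}. \citet{ke2022} prove that it is generic for a scalar leader once the follower's stationarity conditions are kept as constraints.

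The closest precedent for Lemma~\ref{lem:landscape} comes from programs with complementarity constraints. Under a linear independence condition, the product penalty is locally exact \citep{ralph2004} and its second-order points become feasible for large constants \citep{anitescu2007}. That condition is generic \citep{scholtes2001}. Like those works, we use the indefiniteness of a product of complementary variables. Our penalties are nonsmooth and keep no dual variables or optimality constraints. Our constants are explicit and hold at every infeasible point, and we need no smoothness in the leader's parameter.

\smallskip\noindent
\textbf{Perturbed instances.} Theorem~\ref{thm:smoothed} is a smoothed analysis in the sense of \citet{spielman2004}. \citet{clarke1976} used monotonicity of the value function to show that inequality-constrained programs are calm for almost every right-hand side. \citet{beier2006} bounded the probability that a better solution of a binary program is only barely infeasible. Our proof combines these ideas with an envelope argument \citep{milgrom2002}. Smoothed condition numbers are known for a fixed deterministic game \citep{loff2024} and for one-state Stackelberg games \citep{ananthakrishnan2025}. Here the leader selects an MDP from an arbitrary family after seeing the noise, so the selected MDP need not be well conditioned.

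\section{Problem Formulations}\label{sec:formulation}

\subsection{Bilevel RL and its penalties}

The lower level is a zero-sum Markov game with a finite state space $\Sc$, finite action sets $\Ac_1,\Ac_2$, discount $\gamma\in[0,1)$ and an initial distribution $\rho>0$. Player~1 maximizes. A single follower is the case $|\Ac_2|=1$, and we then write $\Ac=\Ac_1$. Put
\[
H=\frac1{1-\gamma},\qquad \mu=(1-\gamma)\min_s\rho(s),\qquad n=|\Sc||\Ac_1||\Ac_2|.
\]
Throughout, $\|\cdot\|$ is the maximum norm.

The leader's parameter $x$ lies in a compact set $\Xc\subset\R^{d_x}$. It determines a transition kernel $\Pc_x$ and a reward $r_x\in\R^n$, both continuous in $x$. The game is played with reward $R=r_x+\xi$, where $\xi\in\R^n$ is an \emph{offset}. Let $\Pi$ be the set of pairs $\pi=(\pi_1,\pi_2)$ of stationary policies, directly parameterized. Let $V^\pi(s)$ be the unregularized discounted return, and define the best-response values
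\[
\Vu(s)=\max_{\pi_1'}V^{\pi_1',\pi_2}(s),\qquad \Vl(s)=\min_{\pi_2'}V^{\pi_1,\pi_2'}(s).
\]
Write $\Pc V(s,a,b)=\sum_{s'}\Pc_x(s'|s,a,b)V(s')$. The \emph{gaps} of the two players are
\begin{equation}\label{eq:gaps}
\begin{aligned}
g_1(s,a)&=\Vu(s)-\E_{b\sim\pi_2(s)}(R+\gamma\Pc\Vu)(s,a,b),\\
g_2(s,b)&=\E_{a\sim\pi_1(s)}(R+\gamma\Pc\Vl)(s,a,b)-\Vl(s).
\end{aligned}
\end{equation}
The Bellman equations say that $\Vu$ and $\Vl$ are the unique vectors with $\min_a g_1(s,a)=\min_b g_2(s,b)=0$ at every state. For a single follower, $g=g_1$ does not depend on $\pi$.

The penalties of \citet{shen2024}, at zero regularization, are
\[
\pN=\ip{\rho}{\Vu-\Vl},\qquad
\pV=\ip{\rho}{\Vu-V^\pi},\qquad
\pB=\sum_s\rho(s)\ip{\pi(s)}{g(s,\cdot)} .
\]
The last two are for a single follower, where $\pV=\pN$. We write $p(x,\xi,\pi)$ for any of the three. Let $\Pc^\pi$ be the state transition matrix of $\pi$, and let $d^\pi=\rho^\top(I-\gamma\Pc^\pi)^{-1}$. Then $\sum_s d^\pi(s)=H$ and $\rho(s)\le d^\pi(s)\le\rho(s)/\mu$. The \emph{occupancy measure} of a single follower is $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$.

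\begin{lemma}[Gap representation]\label{lem:gap}
We have $\pN=\sum_s d^\pi(s)\big[\ip{\pi_1(s)}{g_1(s,\cdot)}+\ip{\pi_2(s)}{g_2(s,\cdot)}\big]$. For a single follower, $\pV=\ip{\nu^\pi}{g}$ and $\pB\le\pV\le\pB/\mu$.
\end{lemma}
\begin{proof}
Averaging \eqref{eq:gaps} under $\pi$ and adding shows that the bracket is the $s$-th entry of $(I-\gamma\Pc^\pi)(\Vu-\Vl)$. Multiply by $d^\pi$. The inequalities follow from the bounds on $d^\pi$.
\end{proof}

Thus $p\ge0$, with equality exactly when $\pi$ is a Nash equilibrium, or an optimal policy for a single follower. We call such points \emph{feasible}. Given a continuous loss $f$, the bilevel problem and its penalized version are
\[
\BM:\ \min f\ \ \text{s.t.}\ \ p=0,\qquad\qquad \BM_{\lambda p}:\ \min F_\lambda\coloneqq f+\lambda p .
\]

\begin{remark}[Regularization prevents exactness]\label{rem:reg}
With an entropy regularizer, the lower-level solution lies in the relative interior of $\Pi$, where $p$ is differentiable in $\pi$ and minimal. A feasible local minimizer of $F_\lambda$ is then a stationary point of $f$ alone in $\pi$. So exactness requires that leader and follower agree to first order.
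\end{remark}

\subsection{Two settings and their applications}

\textbf{Free rewards.} The leader chooses $\xi\in\R^n$ together with $x$, and the loss is $f(x,\xi,\pi)$. This covers reward shaping and RLHF with tabular rewards, and incentive design in which payments have a smooth cost. We treat it in Section~\ref{sec:free}.

\smallskip\noindent
\textbf{Restricted leader.} The offset $\xi$ is part of the data, and the loss is $f(x,\pi)$. This covers Stackelberg Markov games, where $x$ is the leader's policy, as well as reward networks and capped incentives. We treat it in Section~\ref{sec:restricted}.

\section{Exactness with Free Rewards}\label{sec:free}

\subsection{The three penalties and their joint landscape}

\citet[Lemmas 2 and 12]{shen2024} show that $\pV$ and $\pN$ are gradient dominated in $\pi$. The slope obtained in this way is proportional to $p$, so it vanishes near the feasible set. In the joint variable $z=(\xi,\pi)$ there is a bound that does not.

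\begin{lemma}[Steep or curved]\label{lem:landscape}
Fix $x$, suppose that $p(z)>0$, and let $B\ge\max\{1,\|r_x+\xi\|\}$. There is a curve $z_t=z+tv_1+t^2v_2+O(|t|^3)$ in $\R^n\times\Pi$ with $\|v_1\|\le1$ for which one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The curve is defined for small $t\ge0$, and $p(z_t)\le p(z)-\frac{\mu}{7}t+O(t^2)$.
\item The curve is defined for small $|t|$, $\|v_2\|\le\frac{3}{16B}$, and
\[
p(z_t)+p(z_{-t})-2p(z)\le-\frac{\mu}{16B}t^2+O(|t|^3).
\]
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:landscape} for the proof. The penalty contains the product of the probability of a suboptimal action and its gap. Raising the first while lowering the second gives negative curvature. In a game, this move also breaks the opponent's ties, which creates kinks that could outweigh the curvature. The proof removes them by a reward correction that freezes the opponent's gaps and averages to zero for the moving player.

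\begin{assumption}[Smoothness]\label{asp:smooth}
For each $x$, the loss is twice continuously differentiable in $z=(\xi,\pi)$. There are $G,L\ge0$ with $|\ip{\nabla_z f}{v}|\le G\|v\|$ and $v^\top\nabla_z^2f\,v\le L\|v\|^2$ for all $v$.
\end{assumption}

For $B\ge1$ define
\[
\lambda_0=\frac{7G+16BL}{\mu}.
\]

\begin{theorem}[Exactness of local solutions]\label{thm:local}
Suppose Assumption~\ref{asp:smooth} holds and $\lambda>\lambda_0$. Every local minimizer $(x,\xi,\pi)$ of $\BM_{\lambda p}$ with $\|r_x+\xi\|\le B$ is feasible and is a local solution of $\BM$. The bounds $G$ and $L$ are needed only at that point.
\end{theorem}
\begin{proof}
Suppose $p>0$, and follow the curve of Lemma~\ref{lem:landscape}. In case (a), $F_\lambda(z_t)-F_\lambda(z)\le(G-\lambda\mu/7)t+o(t)$, which is negative for small $t>0$. In case (b), Taylor's formula gives
\[
F_\lambda(z_t)+F_\lambda(z_{-t})-2F_\lambda(z)\le\Big(\frac{6G}{16B}+L-\frac{\lambda\mu}{16B}\Big)t^2+o(t^2),
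\]
which is negative for small $t\neq0$. Both contradict local minimality. So $p=0$, and the second claim follows because $F_\lambda=f$ on the feasible set.
\end{proof}

\subsection{A rounding algorithm and its guarantee}

A gradient method stops at an approximate stationary point, which need not be feasible. Replacing its policy by a lower-level solution can raise $f$ by a constant. We show that feasibility can instead be restored at no cost in $F_\lambda$. The algorithm repeatedly moves to an endpoint of a segment on which a potential is concave, as in pipage rounding \citep{ageev2004}.

The algorithm fixes a vector $V$ and treats one state $s$ at a time. Write $Q$ for the matrix $(R+\gamma\Pc V)(s,\cdot,\cdot)$ and $(u,w)=(\pi_1(s),\pi_2(s))$. Every change to $Q$ is made by the same change to $\xi(s,\cdot,\cdot)$. Put
\[
\delta(a)=\max_{a'}(Qw)_{a'}-(Qw)_a,\qquad \psi_s=\max_a(Qw)_a-\min_b(Q^\top u)_b .
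\]
Let $\theta=BH$. For distinct actions $a,a'$ and $D=Q^\top(e_a-e_{a'})$, consider the segment
\begin{equation}\label{eq:segment}
\begin{gathered}
u_t=u+t(e_a-e_{a'}),\qquad Q_t=Q+t\big[\theta e_a\one^\top-\one(D-\ip{w}{D}\one)^\top\big],\\
-u_a\le t\le\min\{u_{a'},\delta(a)/\theta\}.
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{Rounding to an exactly feasible point}\label{alg:round}
\begin{algorithmic}[1]
\STATE Given $(x,\xi,\pi)$, set $\Lambda=G+13L\theta$ and $V=V^\pi$. For the Bellman penalty, set $V=\Vu$ instead.
\FOR{each state $s$}
\WHILE{some action $a$ has $u_a\delta(a)>0$}
\STATE If $u_a=1$, add $\delta(a)$ to row $a$ of $Q$.
\STATE Otherwise pick $a'\ne a$ with $u_{a'}>0$, and move to the endpoint of \eqref{eq:segment} with smaller $f+\Lambda\psi_s$.
\ENDWHILE
\STATE Run the same loop for player~2, that is, on $(-Q^\top,w,u)$.
\STATE Add $V(s)-u^\top Qw$ to every entry of $Q$.
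\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Lossless rounding]\label{thm:round}
Suppose Assumption~\ref{asp:smooth} holds and $\|r_x+\xi\|\le B$. After at most $2|\Sc|(|\Ac_1|+|\Ac_2|)$ inner iterations, Algorithm~\ref{alg:round} returns a feasible point $(x,\xi',\pi')$ with
\[
f(x,\xi',\pi')\le f(x,\xi,\pi)+\lambda_0\,p(x,\xi,\pi).
\]
The bounds $G$ and $L$ are needed only for offsets within distance $11BH(|\Ac_1|+|\Ac_2|)$ of $\xi$.
\end{theorem}

The proof is in Appendix~\ref{app:round}. The algorithm needs the model and evaluations of $f$. For the value and NI penalties it performs one policy evaluation and never solves an MDP or a game.

\section{Exactness with a Restricted Leader}\label{sec:restricted}

Now $\xi$ is data. Let $f^*(\xi)$ be the value of $\BM$, and let $C=\max f-\min f$. The \emph{exactness threshold} is
\[
\lambda^*(\xi)=\inf\big\{\lambda\ge0:\ f(x,\pi)+\lambda p(x,\xi,\pi)\ge f^*(\xi)\ \text{ for all }(x,\pi)\in\Xc\times\Pi\big\}\in[0,\infty].
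\]
For $\lambda>\lambda^*$, the problems $\BM$ and $\BM_{\lambda p}$ have the same value and the same global solutions. We write $\lambda^*_{\rm V}$ and $\lambda^*_{\rm B}$ to specify the penalty. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:compare}
\lambda^*_{\rm V}\le\lambda^*_{\rm B}\le\lambda^*_{\rm V}/\mu .
\end{equation}

\begin{remark}[Approximate and regularized solutions]
If $\lambda>2\lambda^*$, every $\epsilon$-minimizer of $F_\lambda$ has $p\le2\epsilon/\lambda$ and $|f-f^*|\le\epsilon$, since $f+\frac\lambda2p\ge f^*$. A regularizer of strength $\tau$ with values in $[0,1]$ changes $\pV$ and $\pN$ by at most $2\tau H$. Minimizers of the regularized penalized problem are therefore $4\lambda\tau H$-minimizers of $F_\lambda$. Accuracy can thus be improved with $\lambda$ held fixed.
\end{remark}

\subsection{The worst case and the generic case}

\begin{theorem}[Doubly exponential lower bound]\label{thm:worst}
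For every $d\ge1$ there is a Stackelberg Markov game with $d+2$ states, at most $2d+1$ actions per player, $\gamma=1/2$ and rewards in $[-1,1]$, such that for the value and Bellman penalties and all $\lambda\ge1$,
\[
f^*-\min F_\lambda\ \ge\ \tfrac18\,\lambda^{-1/(2^d-1)} .
\]
Hence $\lambda^*=\infty$, and error at most $1/16$ requires $\lambda\ge2^{2^d-1}$.
\end{theorem}

The proof, in Appendix~\ref{app:worst}, builds repeated squaring into the follower's incentive constraints. \citet{beck2023} used repeated squaring to obtain ill-behaved bilevel problems with a nonconvex lower level. Here the follower solves a two-step MDP.

Such instances are exceptional. Call an instance \emph{tame} if $\Xc$, $f$ and $x\mapsto(r_x,\Pc_x)$ are definable in one o-minimal structure \citep{dries1996}. This includes semialgebraic data, networks built from ReLU, sigmoid and softmax units, and the Bradley--Terry loss of RLHF.

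\begin{theorem}[Exactness at almost every reward]\label{thm:generic}
Suppose the instance is tame and Assumption~\ref{asp:smooth} holds. For each of the three penalties, $\lambda^*(\xi)<\infty$ for all $\xi$ outside a closed set of Lebesgue measure zero.
\end{theorem}

The proof is in Appendix~\ref{app:generic}. It lets the leader buy any change of $\xi$ at a quadratic price, chosen so that no change is profitable, and then applies Theorem~\ref{thm:local}.

\subsection{A polynomial constant under random rewards}

For a single follower we can quantify the threshold, and we need neither tameness nor smoothness.

\begin{assumption}[Random rewards]\label{asp:noise}
There is a single follower. The entries $\xi(s,a)$ are independent, with densities bounded by $\phi$. The remaining data do not depend on $\xi$.
\end{assumption}

Define
\[
T(\lambda)=\frac{C\phi|\Ac|}{\lambda}\sum_{s}\frac1{\rho(s)} .
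\]

\begin{lemma}[Deterministic policies]\label{lem:det}
Under Assumption~\ref{asp:noise}, for each $\lambda>0$ the following holds with probability at least $1-T(\lambda)$: for all $x\in\Xc$ and all deterministic policies $\sigma$,
\[
f(x,\sigma)+\lambda\pV(x,\xi,\sigma)\ge f^*(\xi).
\]
\end{lemma}

The proof is in Appendix~\ref{app:det}. A union bound over parameters or policies would be exponentially large. Instead, we show that a violation forces one of $|\Sc||\Ac|$ bounded monotone functions to be steep at $\xi$.

\begin{theorem}[Smoothed exactness]\label{thm:smoothed}
Suppose Assumption~\ref{asp:noise} holds, and let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item If each $f(x,\cdot)$ is a concave function of the occupancy measure under $\Pc_x$, then
\[
\Pr(\lambda^*_{\rm V}>\lambda)\le T(\lambda),\qquad \Pr(\lambda^*_{\rm B}>\lambda)\le T(\lambda)/\mu .
\]
\item If each $f(x,\cdot)$ is a concave function of the occupancy measure under some other kernel, with the same $\gamma$ and $\rho$, then both probabilities are at most $T(\lambda)/\mu^2$.
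\item For all $\Sc,\rho,C,\phi$ and even $|\Ac|$, there is an instance as in (a) with $\Pr(\lambda^*_{\rm V}>\lambda)\ge\frac1{10}\min\{1,T(\lambda)\}$ for every $\lambda$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:smoothed} for the proof. A return is linear in the occupancy measure, so (a) covers all Stackelberg Markov games and reward shaping problems, with any continuous cost on $x$. Part (b) covers a designer with her own transition kernel. In particular, noise of inverse polynomial size turns the game of Theorem~\ref{thm:worst} into one with a polynomial threshold, with high probability.

\subsection{Objectives that admit a parameterization-free bound}

Concavity means that the leader has no use for a randomizing follower. Some property of this kind is necessary, and for separable losses we can identify it. A \emph{face} of $\Pi$ is the set of policies that use only a prescribed nonempty subset of actions at each state.

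\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $\Sc,\Ac,\gamma,\rho$, a Lipschitz function $f_0$ on $\Pi$, and the value or Bellman penalty. Let $\xi$ be uniform on $[0,1]^n$. Let $U(\lambda)$ be the supremum of $\Pr(\lambda^*>\lambda)$ over all $\Xc,r_x,\Pc_x$ and all losses $f_0(\pi)+c(x)$ with $c:\Xc\to[0,1]$ continuous.
\begin{enumerate}[label=(\alph*)]
\item If on every face $f_0$ attains its minimum at a deterministic policy, then $U(\lambda)=O(1/\lambda)$.
\item Otherwise $U(\lambda)=1$ for every $\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dichotomy}.

\section{Concluding Remarks}

Without regularization, the value, Bellman and NI penalties are exact when the leader can adjust all rewards. For a restricted leader they can fail badly, but for tame smooth problems this happens only on a null set of rewards. With one follower and a return objective, random noise makes the threshold polynomial. The results of Section~\ref{sec:restricted} concern global solutions and do not make these easy to compute. For a zero-sum lower level with capped incentives, we prove that the threshold is almost surely finite, but we do not know whether it is polynomial with high probability.

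\clearpage
\begin{center}
{\large\bf Appendix for\\ ``Exactness of Penalty-based Methods for Bilevel Reinforcement Learning''}
\end{center}
\appendix

\section{Proofs in Section \ref{sec:free}}

\subsection{Proof of Lemma \ref{lem:landscape}}\label{app:landscape}

By Lemma~\ref{lem:gap}, some player uses an action with a positive gap. Exchanging the players and negating $R$ leaves $\pN$ unchanged, so we may assume it is player~1. Thus there are $s_0$ and $a$ with
\[
m\coloneqq\pi_1(a|s_0)>0,\qquad g_1(s_0,a)>0 .
\]
Let $J\in\R^n$ be the indicator of the entries $(s_0,a,\cdot)$. We use the following fact repeatedly.
\begin{quote}
$(\ast)$ Adding $cJ$ to $R$, with $|c|<g_1(s_0,a)$, leaves $\Vu$ unchanged.
\end{quote}
Indeed, the old vector $\Vu$ still satisfies the Bellman equation.

\medskip\noindent\textbf{Case 1: $m=1$.} Take $z_t=(\xi+tJ,\pi)$ for small $t\ge0$. The MDP faced by player~2 gains the reward $t$ at each visit to $s_0$, so $\ip{\rho}{\Vl}$ rises by at least $t\rho(s_0)$. By $(\ast)$, $\pN$ falls by at least $t\rho(s_0)\ge t\mu$. For a single follower, only the gap $g(s_0,a)$ changes, so $\pB$ falls by exactly $t\rho(s_0)$. Hence (a) holds.

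\medskip\noindent\textbf{Case 2: $m<1$.} Choose $a'\ne a$ with $\pi_1(a'|s_0)>0$. Let $\pi_t=(\pi_{1,t},\pi_2)$ be obtained by adding $t(e_a-e_{a'})$ to $\pi_1(s_0)$. This is a policy for small $|t|$.

For the Bellman penalty take $z_t=(\xi+tJ,\pi_t)$. By $(\ast)$, $\pB(z_t)$ is an affine function of $t$ minus $\rho(s_0)t^2$. So (b) holds with $v_2=0$. It remains to treat $\pN$, which includes $\pV$.

\smallskip\noindent\emph{Step 1: the curve.} Let $\theta=BH\ge1$ and $Q=R+\gamma\Pc\Vl$, so that $\|Q\|\le\theta$. Put
\[
D(b)=Q(s_0,a,b)-Q(s_0,a',b),\qquad \alpha=\E_{b\sim\pi_2(s_0)}D(b)+\theta m .
\]
Let $N=(I-\gamma\Pc^\pi)^{-1}e_{s_0}$. Its entries lie in $[0,H]$, and $\ip{\rho}{N}=d^\pi(s_0)$. Define
\begin{align*}
M_t(s,b)&=N(s)-\gamma\,\E_{\tilde a\sim\pi_{1,t}(s)}\Pc N(s,\tilde a,b),\\
k&=\gamma\,\E_{b\sim\pi_2(s_0)}\big[\Pc N(s_0,a,b)-\Pc N(s_0,a',b)\big].
\end{align*}
Then $M_t=M_0+tM'$ with $\|M_0\|,\|M'\|,|k|\le H$. The definition of $N$ gives
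\begin{equation}\label{eq:Mavg}
\E_{b\sim\pi_2(s)}M_t(s,b)=(1-kt)\,\one\{s=s_0\}.
\end{equation}
Now set
\[
\epsilon_t=\frac{\alpha t+\theta t^2}{1-kt},\qquad
y_t(s,b)=\epsilon_tM_t(s,b)-\one\{s=s_0\}\big(tD(b)+\theta t(m+t)\big).
\]
We regard $y_t$ as a reward that does not depend on the action of player~1. The curve is $z_t=(\xi+\theta tJ+y_t,\pi_t)$, with reward $R_t=R+\theta tJ+y_t$.

\smallskip\noindent\emph{Step 2: the penalty along the curve.} By \eqref{eq:Mavg}, $\E_{b\sim\pi_2(s)}y_t(s,b)=0$ at every state. So $y_t$ does not affect the MDP that player~1 faces against $\pi_2$. By $(\ast)$, $\Vu$ is unchanged for small $|t|$.

For player~2, put $W_t=\Vl+\epsilon_tN$. For all $s$ and $b$,
\begin{align*}
&\E_{\tilde a\sim\pi_{1,t}(s)}(R_t+\gamma\Pc W_t)(s,\tilde a,b)\\
&\quad=\Vl(s)+g_2(s,b)+\one\{s=s_0\}\big(tD(b)+\theta t(m+t)\big)+y_t(s,b)+\epsilon_t\big(N(s)-M_t(s,b)\big)\\
&\quad=W_t(s)+g_2(s,b).
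\end{align*}
Since $\min_bg_2(s,b)=0$, the vector $W_t$ solves the Bellman equation of player~2 at $z_t$. Therefore
\begin{equation}\label{eq:along}
\pN(z_t)=\pN(z)-d^\pi(s_0)\,\epsilon_t,\qquad \epsilon_t=\alpha t+(\theta+k\alpha)t^2+O(|t|^3).
\end{equation}

\smallskip\noindent\emph{Step 3: normalization.} The coefficients of $t$ and $t^2$ in $R_t$ are
\[
\theta\big(J-m\one\{s=s_0\}\big)+\alpha M_0-\one\{s=s_0\}D
\qquad\text{and}\qquad
(\theta+k\alpha)M_0+\alpha M'-\theta\one\{s=s_0\}.
\]
The policy moves linearly at unit speed, and $\|D\|\le2\theta$. Hence the coefficients $\tilde v_1,\tilde v_2$ of $z_t$ satisfy
\[
\|\tilde v_1\|\le3\theta+H|\alpha|,\qquad \|\tilde v_2\|\le H|\theta+k\alpha|+H|\alpha|+\theta .
\]

Suppose first that $H|\alpha|\ge\theta/2$. Then $\|\tilde v_1\|\le7H|\alpha|$. Replace $t$ by $t/(7H\alpha)$. The speed becomes at most $1$, and by \eqref{eq:along} the penalty has slope $-d^\pi(s_0)/(7H)\le-\mu/7$. This is (a).

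Suppose next that $H|\alpha|<\theta/2$. Then $\theta+k\alpha\in[\theta/2,3\theta/2]$, $\|\tilde v_1\|\le4\theta$ and $\|\tilde v_2\|\le3\theta H$. Replace $t$ by $t/(4\theta)$. Then $\|v_1\|\le1$ and $\|v_2\|\le3H/(16\theta)=3/(16B)$. By \eqref{eq:along}, the coefficient of $t^2$ in the second difference is at most $-d^\pi(s_0)/(16\theta)\le-\mu/(16B)$. This is (b).\qed

\subsection{Proof of Theorem \ref{thm:round}}\label{app:round}

Let $\psi_s^0$ be the initial value of $\psi_s$. We first note that
\begin{equation}\label{eq:stage}
\sum_s\rho(s)\psi_s^0\le p(x,\xi,\pi).
\end{equation}
For the Bellman penalty this is an equality. Otherwise $\Vl\le V\le\Vu$, so the Bellman equations give $\Vu(s)\ge\max_a(Qw)_a$ and $\Vl(s)\le\min_b(Q^\top u)_b$, and \eqref{eq:stage} follows.

Since $V$ is fixed, work at one state does not affect the matrices of other states. Fix $s$ and put $\delta'(b)=(Q^\top u)_b-\min_{b'}(Q^\top u)_{b'}$. Then $\psi_s=\ip{u}{\delta}+\ip{w}{\delta'}$.

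\medskip\noindent\textbf{Invariants.} Along the segment \eqref{eq:segment},
\[
Q_tw=Qw+t\theta e_a,\qquad Q_t^\top u_t=Q^\top u+t\big(\ip{w}{D}+\theta(u_a+t)\big)\one .
\]
So $w$, $\delta'$ and $\max_{a'}(Qw)_{a'}$ do not change, and $\delta$ changes only at $a$, where it becomes $\delta(a)-t\theta$. The step with $u_a=1$ preserves the same quantities and sets $\delta(a)$ to zero. The symmetric statements hold for player~2.

Every step adds constants to rows and columns of $Q$. It therefore preserves the double differences $Q_{ab}-Q_{a'b}-Q_{ab'}+Q_{a'b'}$. These are at most $4\theta$ in absolute value, because initially $\|Q\|\le\theta$. Each entry of $D-\ip{w}{D}\one$ is an average of double differences. Hence every segment has speed at most $5\theta$.

\medskip\noindent\textbf{Descent.} Along a segment, $\psi_s$ is an affine function of $t$ minus $\theta t^2$. The second derivative of $f+\Lambda\psi_s$ is thus at most $25L\theta^2-2\Lambda\theta\le0$. By concavity, the better endpoint is no worse than $t=0$. In a step with $u_a=1$, $\psi_s$ falls by $\delta(a)$ and $f$ rises by at most $G\delta(a)\le\Lambda\delta(a)$. So the two loops never increase $f+\Lambda\psi_s$.

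\medskip\noindent\textbf{Termination.} Each step of the first loop decreases $|\{a:u_a>0\}|+|\{a:\delta(a)>0\}|$. That loop ends within $2|\Ac_1|$ steps, with $\ip{u}{\delta}=0$. The second loop preserves $u$ and $\delta$, and ends within $2|\Ac_2|$ steps, with $\psi_s=0$. Up to this point $f$ has risen by at most $\Lambda\psi_s^0$.

\medskip\noindent\textbf{The final shift.} For the Bellman penalty the shift is zero, since $\max_a(Qw)_a=V(s)$ throughout. Otherwise $u^\top Qw=V(s)$ initially. The first loop raises $u^\top Qw$ to the unchanged maximum, that is, by the initial value of $\ip{u}{\delta}$. The second lowers it by the initial value of $\ip{w}{\delta'}$. So the shift is at most $\psi_s^0$ in absolute value, and it raises $f$ by at most $G\psi_s^0$.

\medskip\noindent\textbf{Conclusion.} At the end, each $\pi'(s)$ is a saddle point of its matrix, with value $V(s)$. So $V$ solves both Bellman equations, and the output is feasible. By \eqref{eq:stage}, the total increase of $f$ is at most
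\[
(\Lambda+G)\sum_s\psi_s^0\le\frac{2G+13BLH}{\min_s\rho(s)}\,p\le\lambda_0p .
\]

Finally, we bound the region visited. Segments have $|t|\le1$. An action that leaves the support never returns, and $\delta(a)$ does not increase while $a$ stays in the support. So a step with $u_a=1$ has size at most $2\theta$. Every step therefore stays within $5\theta$ of its starting point, and the shift is at most $2\theta$. The total at each state is at most $10\theta(|\Ac_1|+|\Ac_2|)+2\theta\le11\theta(|\Ac_1|+|\Ac_2|)$.\qed

\section{Proofs in Section \ref{sec:restricted}}

\subsection{Proof of Theorem \ref{thm:worst}}\label{app:worst}

Take $\xi=0$. The states are a root $s_\star$ and $0,1,\dots,d$. Let $\rho(s_\star)=1/2$, and spread the remaining mass evenly. The leader's actions are $b\in\{0,\dots,d\}$. The follower's actions are $a_0,a_1,\dots,a_d$ and $a_1',\dots,a_d'$. The parameter $x$ is the leader's stationary policy, and $f$ is minus her return.

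State $0$ is absorbing and has zero rewards. At a state $i\ge1$, the follower receives $\one\{b=0\}$ and the game moves to state $0$. At the root, with $\kappa=\frac1{2(d+1)}$, the follower's actions work as follows.
\begin{itemize}
\item Action $a_0$ pays $0$ and leads to a uniform state in $\{0,\dots,d\}$.
\item Action $a_i$, $i\geq 1$, pays $\kappa\one\{b=i\}$. It moves like $a_0$, except that the probability of state $i$ is transferred to state $0$.
\item Action $a_i'$ pays $-\kappa\one\{b=i+1\}$. It moves like $a_0$, except that when $b=i$ the probability of state $0$ is transferred to state $i$.
\end{itemize}
The leader receives $1$ if $b=1$ and $a_0$ are played at the root, and $0$ otherwise.

Let $u_i$ be the probability of $b=i$ at the root, with $u_{d+1}=0$. Let $w_i$ be the probability of $b=0$ at state $i\ge1$, which is also the follower's value there. Then $f=-\frac12u_1\pi(a_0|s_\star)$. The Q-values of $a_i$ and $a_i'$ at the root exceed that of $a_0$ by
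\[
\kappa(u_i-w_i)\qquad\text{and}\qquad\kappa(u_iw_i-u_{i+1}).
\]
If $a_0$ is optimal, then $u_i^2\le u_iw_i\le u_{i+1}$ for $1\le i\le d$, which forces $u_1=0$. Hence $f^*=0$.

Now let $\zeta=\frac12\lambda^{-1/(2^d-1)}$ and $u_i=w_i=\zeta^{2^{i-1}}$ for $1\le i\le d$. These $u_i$ sum to less than one, and $u_0$ takes the remaining mass. Let the follower play $a_0$. Its gap at the root is $\kappa\zeta^{2^d}$, and all gaps at other states vanish. The root is never revisited, so $\pV=\pB=\frac\kappa2\zeta^{2^d}$. Since $\lambda\zeta^{2^d}\le\zeta$ and $\kappa\le\frac14$, we get $F_\lambda\le-\zeta/2+\zeta/8\le-\zeta/4$.\qed

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Feasibility is a semialgebraic condition on $(R,\Pc_x,\pi)$, so $f^*:\R^n\to\R$ is definable. By cell decomposition, a definable function is $C^2$ outside a closed set of dimension less than $n$ \citep[Section~4]{dries1996}. Fix $\xi$ outside this set. By Taylor's formula near $\xi$ and the boundedness of $f^*$ elsewhere, there is $K>0$ such that
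\begin{equation}\label{eq:minorant}
f^*(\xi')\ \ge\ q(\xi')\coloneqq f^*(\xi)+\ip{\nabla f^*(\xi)}{\xi'-\xi}-K\|\xi'-\xi\|_2^2\qquad\text{for all }\xi'\in\R^n .
\end{equation}
Consider the free-reward problem with loss $f(x,\pi)-q(\xi')$ and penalized objective
\[
\Phi_\lambda(x,\xi',\pi)=f(x,\pi)-q(\xi')+\lambda p(x,\xi',\pi).
\]
This function is continuous. It vanishes when $\xi'=\xi$ and $(x,\pi)$ solves $\BM$. It is positive unless $\xi'$ lies in the compact set $\Xi=\{q\ge\min f\}$. So it has a global minimizer, with $\xi'\in\Xi$.

On $\Xc\times\Xi\times\Pi$, the reward is bounded and the loss $f-q$ satisfies the bounds of Assumption~\ref{asp:smooth}, with constants independent of $\lambda$. By Theorem~\ref{thm:local}, the minimizer is feasible when $\lambda$ is large. Its value is then at least $f^*(\xi')-q(\xi')\ge0$, by \eqref{eq:minorant}. Hence $\Phi_\lambda\ge0$ everywhere. Setting $\xi'=\xi$ gives $f+\lambda p\ge f^*(\xi)$ on $\Xc\times\Pi$.\qed

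\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}

We may assume $|\Ac|\ge2$. With $\sigma$ ranging over deterministic policies and $F_\lambda=f+\lambda\pV$, define
\[
\Phi(\xi)=\min_{x,\sigma}F_\lambda(x,\xi,\sigma),\qquad
\Phi_{s,a}(\xi)=\min\Big\{\max f,\ \min_{x,\,\sigma:\,\sigma(s)\ne a}F_\lambda(x,\xi,\sigma)\Big\}.
\]
An optimal deterministic policy exists, so $\min f\le\Phi\le\Phi_{s,a}\le\max f$. All these functions are Lipschitz in $\xi$. By Rademacher's theorem, they are almost surely differentiable at $\xi$.

\medskip\noindent\textbf{The derivatives are small on average.} If $\sigma(s)\ne a$, raising $\xi(s,a)$ leaves $V^\sigma$ unchanged and does not decrease $\Vu$. So $\Phi_{s,a}$ is nondecreasing in $\xi(s,a)$. Let $Y_{s,a}\ge0$ be its partial derivative in that coordinate. The integral of $Y_{s,a}$ along any line in that direction is at most $C$. Conditioning on the other entries of $\xi$ gives
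\begin{equation}\label{eq:avg}
\E\,Y_{s,a}\le\phi C .
\end{equation}

\medskip\noindent\textbf{A violation makes them large.} Let $\xi$ be a point of differentiability with $\Phi(\xi)<f^*(\xi)$, and let $(x,\sigma)$ attain $\Phi(\xi)$. This pair is infeasible, so $g(s,\sigma(s))>0$ at some state $s$. Let $e$ be the indicator of the entries $(s,a)$ with $a\ne\sigma(s)$. Move from $\xi$ to $\xi-te$, keeping $(x,\sigma)$ fixed.

The return of $\sigma$ does not change. The optimal return $\ip{\rho}{\Vu}$ is a maximum of finitely many affine functions of $t$, one for each deterministic policy. By Lemma~\ref{lem:gap}, a policy that is optimal at $t=0$ avoids $\sigma(s)$ at $s$. Its return therefore has slope at most $-\rho(s)$. For small $t>0$ we obtain
\[
\Phi(\xi-te)\le F_\lambda(x,\xi-te,\sigma)\le\Phi(\xi)-\lambda\rho(s)t ,
\]
and so $\ip{\nabla\Phi(\xi)}{e}\ge\lambda\rho(s)$.

For $a\ne\sigma(s)$, the nonnegative function $\Phi_{s,a}-\Phi$ vanishes at $\xi$, so its gradient vanishes there. Hence $\sum_{a\ne\sigma(s)}Y_{s,a}\ge\lambda\rho(s)$. Up to a null set, a violation therefore implies $\sum_{s,a}Y_{s,a}/\rho(s)\ge\lambda$. By \eqref{eq:avg} and Markov's inequality, this has probability at most $T(\lambda)$.\qed

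\subsection{Proof of Theorem \ref{thm:smoothed}}\label{app:smoothed}

We use the standard fact that every occupancy measure is a convex combination of occupancy measures of deterministic policies \citep[Section~6.9]{puterman1994}.

\medskip\noindent\textbf{(a).} By Lemma~\ref{lem:gap}, $f+\lambda\pV$ is concave in $\nu^\pi$. So the inequality of Lemma~\ref{lem:det} extends to all policies, which means $\lambda^*_{\rm V}\le\lambda$. The bound for the Bellman penalty follows from \eqref{eq:compare}.

\medskip\noindent\textbf{(b).} Let $\tilde\nu^\pi$ be the occupancy measure under the other kernel, and put $\tilde p=\ip{\tilde\nu^\pi}{g}$. As in Lemma~\ref{lem:gap}, $\pB\le\tilde p\le\pB/\mu$, and hence $\pV\le\tilde p/\mu$. Apply Lemma~\ref{lem:det} with the constant $\mu^2\lambda$. With probability at least $1-T(\lambda)/\mu^2$, we get $f+\mu\lambda\tilde p\ge f^*$ at all deterministic policies. By concavity in $\tilde\nu^\pi$, this holds at all policies. Therefore $f+\lambda\pB\ge f^*$, and $\lambda^*_{\rm V}\le\lambda^*_{\rm B}\le\lambda$.

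\medskip\noindent\textbf{(c).} Let $\gamma=0$, let $\Xc$ be a point, let $r_x=0$, and let the entries of $\xi$ be uniform on $[0,1/\phi]$. Number the actions $1,\dots,|\Ac|$. Call $\sigma$ even or odd according to the parity of $\sum_s\sigma(s)$. Set
\[
f(\pi)=C\min\Big\{1,\ \min_{\sigma\text{ even}}\sum_s\big(1-\pi(\sigma(s)|s)\big)\Big\}.
\]
This is a minimum of affine functions of $\nu^\pi(s,a)=\rho(s)\pi(a|s)$, so it is concave. It equals $0$ at even policies and $C$ at odd ones.

The optimal policy is almost surely unique and is odd with probability $1/2$. Condition on any odd optimal policy, so that $f^*=C$. The states remain independent, and at each state the ranking of the actions is independent of the sorted rewards. The second-best action differs in parity from the best with probability at least $1/2$. Its gap is at least $t$ with probability $(1-\phi t)_+^{|\Ac|}\le e^{-\phi|\Ac|t}$.

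If the parities differ at $s$ and the gap is below $C/(\lambda\rho(s))$, then switching at $s$ gives $F_\lambda<C$, so $\lambda^*_{\rm V}>\lambda$. With $T_s=C\phi|\Ac|/(\lambda\rho(s))$, this event has probability at least $\frac12(1-e^{-T_s})\ge\frac14\min\{1,T_s\}$. Since $\sum_s\min\{1,T_s\}\ge\min\{1,T(\lambda)\}$,
\[
\Pr(\lambda^*_{\rm V}>\lambda)\ge\tfrac12\Big(1-e^{-\frac14\min\{1,T(\lambda)\}}\Big)\ge\tfrac1{10}\min\{1,T(\lambda)\}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:dichotomy}}\label{app:dichotomy}

\textbf{(a).} Let $\epsilon$ be the least positive difference between values of $f_0$ at deterministic policies, or $1$ if these values all agree. Apply Lemma~\ref{lem:det} with a constant $K>0$. Its conclusion fails with probability $O(1/K)$, uniformly over the instances considered. Suppose it holds, and take any $(x,\pi)$ with $f(x,\pi)<f^*$. For $t\ge0$ define
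\[
\varphi(t)=\min\{f(x,\sigma):\ g(s,\sigma(s))\le t\text{ for all }s\},\qquad
m(t)=\sum_s\rho(s)\sum_{a:\,g(s,a)>t}\pi(a|s).
\]
Both are nonincreasing, right-continuous step functions, and $\int_0^\infty m(t)\,dt=\pB(x,\xi,\pi)$. A deterministic policy whose gaps are at most $t$ has $\pV\le Ht$. So the lemma gives
\begin{equation}\label{eq:phi1}
\varphi(t)\ge f^*-KHt .
\end{equation}
Move the mass that $\pi$ puts on actions with gap above $t$ to optimal actions. This changes $f_0$ by at most $L'm(t)$, where $L'>0$ depends only on $f_0$ and $\rho$. The new policy lies in the face of actions with gap at most $t$. By hypothesis, the minimum of $f(x,\cdot)$ on this face is $\varphi(t)$. Hence
\begin{equation}\label{eq:phi2}
f(x,\pi)\ge\varphi(t)-L'm(t).
\end{equation}

Let $t_0=\epsilon/(2KH)$, and let $t_1\in[0,t_0]$ be the least $t$ with $\varphi(t)=\varphi(t_0)$. For $t<t_1$, the definition of $\epsilon$ and \eqref{eq:phi1} give $\varphi(t)\ge\varphi(t_0)+\epsilon\ge f^*+\epsilon/2$. Since $f(x,\pi)<f^*$, \eqref{eq:phi2} then gives $m(t)\ge\epsilon/(2L')$. Integrating yields $t_1\le2L'\pB/\epsilon$. Also $m(t_0)\le\pB/t_0$. Therefore
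\[
f(x,\pi)\ge\varphi(t_1)-L'm(t_0)\ge f^*-KHt_1-\frac{L'\pB}{t_0}\ge f^*-\frac{4KHL'}{\epsilon}\,\pB .
\]
So $\lambda^*_{\rm V}\le\lambda^*_{\rm B}\le4KHL'/\epsilon$ with probability $1-O(1/K)$.

\medskip\noindent\textbf{(b).} There are a face, a policy $\pi$ in it and $\epsilon>0$ such that $f_0(\sigma)\ge f_0(\pi)+\epsilon$ for all deterministic $\sigma$ in that face. Let $c=0$, and let the transitions be independent of $x$ and of the action. Fix an integer $k\ge1$. Let $r_x=x$ range over the finite set of vectors whose entries lie in $\{-1,-1+\frac1k,\dots,0\}$ on the actions allowed by the face and equal $-3$ elsewhere.

Almost surely no $x$ produces a tie. Every optimal policy is then deterministic and lies in the face, so $f^*\ge f_0(\pi)+\epsilon$. Some $x$ satisfies $0\le x+\xi\le1/k$ on all allowed actions. For this $x$, the policy $\pi$ has $\pB\le\pV\le H/k$. Hence $\lambda^*\ge\epsilon k/H$ almost surely. Since $k$ is arbitrary, $U(\lambda)=1$ for every $\lambda$.\qed

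\end{document}
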